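\documentclass[10pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,fullpage}
\title{Dimension-free error estimates for low rank tensor approximation\\ and sums of complex exponentials.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\e{{\mathcal E}}
\def\n{{\mathcal N}}
\def\t{{\mathcal T}}
\newcommand{\Ran}{\mathsf{Ran}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
We study how well singular values predict the error in approximating an array with $d$ indices by a short sum of separable terms, or of complex exponentials. Suppose that a complex tensor of norm one is reshaped into a matrix along a uniformly random splitting of its indices, and that the root mean square distance to rank $k$ is $\rho$. We prove that, for $0<\delta<1$, the tensor lies within $\sqrt2\,\rho+\delta$ of a combination of $\exp(C\log^2(2k/\delta))$ product vectors, where $C$ is absolute. Neither the order nor the size of the tensor enters, and the factor $\sqrt2$ is best possible. We also prove a corresponding estimate for weighted Hankel matrices in $d$ variables and sums of exponentials. It holds for the tensor powers of any positive weight on a finite interval of integers, with constants that depend on that weight but not on $d$.
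\end{abstract}

\section{Introduction}
This paper concerns the approximation of a sampled function of many variables by a small number of separable terms, and in particular by complex exponentials $t\mapsto e^{\zeta\cdot t}$, $\zeta\in\C^d$. A sum of $k$ exponentials generates a Hankel matrix of rank at most $k$. The Eckart--Young theorem \cite{EY} therefore bounds the approximation error from below by a tail of singular values. We ask whether the same tail also bounds the error from above, in a way that does not deteriorate as $d$ grows.

Our starting point is the work of Andersson, Carlsson and Ivert \cite{ACI}. They observe that if a weight has the form $\omega=w*w$, then the map from a function $f\in\ell^2_\omega$ to its $w$-weighted Hankel matrix $Hf$ is an isometry, and they fit exponentials by projecting alternately onto low rank matrices and Hankel matrices. Such a method relies on nearness to low rank being evidence of nearness to an exponential sum. The estimates in \cite{ACI,AC} are for one variable, are local, and depend on an angle between two manifolds.

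Several global results are known in one variable. The theorem of Adamjan, Arov and Krein \cite{AAK} treats infinite Hankel matrices in the operator norm. For finite matrices, rank one is analyzed in \cite{KPP} and the positive semidefinite case in \cite{KMS}. In several variables, the symbols of exactly finite rank are described by extensions of Kronecker's theorem, cf.\ \cite{Mourrain}. Hankel singular values also give lower bounds for approximation by coherent states in quantum optics \cite{CC}, where the lack of an Eckart--Young theorem for tensors is noted as an obstacle in several variables.

That obstacle is present already without Hankel structure. A tensor $T$ of order $d$ can be reshaped into a matrix $T_S$, called a flattening, for every subset $S$ of its indices. Let $\tau_k(T_S)$ be the Frobenius distance from this matrix to rank $k$. The higher order singular value decomposition \cite{HOSVD} yields a sum of $k^{d-1}$ separable terms with error at most $\sqrt d\,\max_S\tau_k(T_S)$. Tensor trains \cite{Oseledets} have a similar error factor. The relative error algorithms of \cite{SWZ} use either a rank or a running time that grows exponentially in one of the parameters. Best approximations of a given tensor rank need not exist, since their coefficients may diverge \cite{dSL}. Two results that are uniform in $d$ should be mentioned. Draisma and Kuttler \cite{DK} show that tensors of bounded border rank are defined by equations of bounded degree. Closest to our work is the analysis of the product test by Harrow and Montanaro \cite{HM}, see also \cite{SW}. It implies that a tensor whose flattenings are, on average, close to rank \emph{one} is comparably close to a single separable term. We are not aware of a counterpart for $k\ge2$ in the literature.

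In this paper we prove such a counterpart. Let $\rho_k(T)$ be the root mean square of $\tau_k(T_S)$ over all $S$. Theorem \ref{tensor} states that for every complex tensor $T$ and $0<\delta<1$ there is a sum $g$ of $K$ separable terms with
\begin{equation}\label{intro}
\|T-g\|\le\sqrt2\,\rho_k(T)+\delta\|T\|,\qquad K\le\exp\big(C\log^2(2k/\delta)\big).
\end{equation}
The constant $C$ is absolute, the coefficients of $g$ are controlled as well, and $\sqrt2$ cannot be lowered. Since every such $g$ satisfies $\|T-g\|\ge\rho_K(T)$, matrix singular values determine the error of tensor approximation up to the factor $\sqrt2$, the additive term, and a quasi-polynomial change of rank.

We then return to exponentials. For a positive weight $w$ on $\{0,\dots,N-1\}$, let $\lambda$ be the best constant for the problem with one variable and one exponential, defined in (\ref{lambda}). Theorem \ref{hankel} states that, for the product weight in any number of variables, $f$ lies within $7\lambda\tau_k(Hf)+\delta\|f\|$ of a sum of $K$ exponentials. Here $K$ is as in (\ref{intro}), with $C$ depending only on $w$. Both theorems are existence results, and we make no claim about the cost of computing $g$.

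Finally, a word on the ideas that we borrow. The main tool is Theorem \ref{inverse}, which draws a conclusion from the product test even when its acceptance probability is very small. Its proof differentiates an $L^p$-norm to obtain an entropy, following Gross \cite{Gross} and Carlen \cite{Carlen}. The entropy turns out to be Han's dual total correlation \cite{Han}. That a small value of this quantity forces product structure is an idea of Austin \cite{Austin}, and conditioning on random coordinates to remove correlations appears for instance in \cite{RT}. We need a form of these arguments with no error term that grows with $d$. Lemma \ref{four} is a metric version of a rank inequality from \cite{CHLW}.

\section{Preliminaries}
Section \ref{s1} fixes the notation for tensors. Section \ref{s2} introduces the weighted Hankel matrices and the constant $\lambda$.

\subsection{Flattenings and product vectors}\label{s1}
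Let $V=V_1\otimes\dots\otimes V_d$, where the $V_i$ are finite-dimensional complex Hilbert spaces. All projections are orthogonal, and an operator on one factor is extended to $V$ by the identity on the others. For $T\in V$ and $S\subset[d]=\{1,\dots,d\}$, we let $T_S$ be $T$ regarded as a matrix, with the factors in $S$ indexing the rows. We write $\E_S$ for the average over all $2^d$ subsets. If the matrix $A$ has singular values $s_1\ge s_2\ge\dots$, its distance to the matrices of rank at most $k$ is $\tau_k(A)=(\sum_{j>k}s_j^2)^{1/2}$. We put
$$\rho_k(T)^2=\E_S\,\tau_k(T_S)^2,\qquad \Phi(T)=\E_S\sum_j s_j(T_S)^4\le\|T\|^4.$$
Let $F_i$ interchange the two copies of $V_i$ in $V\otimes V$, and let $\mathsf{Sym}$ be the projection $\prod_i(1+F_i)/2$. Expanding the product gives
\begin{equation}\label{sym}
\|\mathsf{Sym}(x\otimes y)\|^2=\E_S\,\mathrm{tr}(x_Sx_S^*y_Sy_S^*)\le\big(\Phi(x)\Phi(y)\big)^{1/2},
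\end{equation}
with equality for $x=y$. For a unit vector $T$, the number $\Phi(T)$ is the acceptance probability of the test in \cite{HM}.

By a \emph{product vector} we mean $\theta=\theta_1\otimes\dots\otimes\theta_d$ with all $\|\theta_i\|=1$. We write $x\otimes\theta_{-i}$ for $\theta$ with its $i$-th factor replaced by $x$. The operator
$$\n_\theta=\sum_{i=1}^d(1-\theta_i\theta_i^*)$$
counts the factors that are orthogonal to those of $\theta$. Its spectral subspace for $[0,r]$ is denoted by $B(\theta,r)$. Thus each $b\in B(\theta,r)$ is an orthogonal sum $\sum_{|A|\le r}b_A$, where $b_A$ has the factor $\theta_i$ for $i\notin A$ and lies in $\theta_i^\perp$ for $i\in A$. Finally, $\|g\|_*$ is the minimum of $\sum|c_l|$ over all representations $g=\sum c_l\theta^l$ by product vectors. This is a norm, and $\|g\otimes g'\|_*\le\|g\|_*\|g'\|_*$.

\begin{lemma}\label{nuclear}
$(i)$ If $b\in B(\theta,1)$, then $\|b\|_*\le2\|b\|$. $(ii)$ If $\|g\|_*\le\Lambda$ and $K\ge1$, there are product vectors $\theta^l$ with $\|g-\frac{\Lambda}{K}\sum_{l=1}^K\theta^l\|\le\Lambda/\sqrt K$.
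\end{lemma}
\begin{proof}
Let $x_i\perp\theta_i$ and $\sum\|x_i\|^2=1$. Then $\sum x_i\otimes\theta_{-i}$ is the average of $\bar z\bigotimes_i(\theta_i+zx_i)$ over $|z|=1$, and these tensors have norm at most $\sqrt e$. Adding the component along $\theta$ we get $\|b\|_*\le\sqrt{1+e}\,\|b\|$, which gives $(i)$. Part $(ii)$ is Maurey's argument \cite{Pisier}: $g/\Lambda$ is the mean of a random product vector, and the average of $K$ independent samples has variance at most $1/K$.
\end{proof}

\subsection{Weighted Hankel matrices}\label{s2}
Let $N\ge2$, let $w$ be a positive function on $\{0,\dots,N-1\}$ and put $\omega=w*w$. Let $\ell^2_\omega$ be the space of functions on $\{0,\dots,2N-2\}$ with $\|f\|^2=\sum|f(t)|^2\omega(t)$. For $f\in(\ell^2_\omega)^{\otimes d}$, which is a function of $d$ variables, we define the $N^d\times N^d$ matrix
$$Hf(x,y)=f(x+y)\prod_{i=1}^d\sqrt{w(x_i)w(y_i)}.$$
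We use the letter $H$ for any number of variables. As in \cite{ACI}, $H$ is an isometry for the Frobenius norm. It is the tensor power of the map in one variable, and $Hf$ is unchanged when any $x_i$ is interchanged with $y_i$.

Let $\e_K$ be the closure of the set of linear combinations of at most $K$ exponentials. Clearly $\e_K+\e_{K'}\subset\e_{K+K'}$, and the tensor product of elements of $\e_K$ and $\e_{K'}$ lies in $\e_{KK'}$.

In one variable we write $\e$ for $\e_1$. It consists of the sequences $(a^tb^{2N-2-t})_t$ with $a,b\in\C$, and these are exactly the symbols of rank at most one, see e.g.\ \cite[Lemma 2.1]{KPP}. It is the cone over a smooth compact curve in projective space. For a unit vector $e\in\e$ we have $He=u\otimes u$ with $\|u\|=1$. We let $\t_e$ be the tangent plane of $\e$ at $e$, which contains $e$. The projections onto $\t_e^\perp$ and $u^\perp\otimes u^\perp$ are denoted by $P_e$ and $Q_e$. Put
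\begin{equation}\label{lambda}
\lambda=\lambda(w)=\sup_{\xi\in\ell^2_\omega\setminus\e}\frac{\dist(\xi,\e)}{\tau_1(H\xi)}\ge1.
\end{equation}

\begin{proposition}\label{onevar}
The constant $\lambda$ is finite. Moreover,
\begin{itemize}
\item[$(i)$] $\ker Q_eH=\t_e$, and $\|P_e\xi\|\le\lambda\|Q_eH\xi\|$ for all $\xi\in\ell^2_\omega$;
\item[$(ii)$] for every product vector $\Theta\in\C^N\otimes\C^N$ there is a unit vector $e\in\e$ such that $1-ee^*\le9\lambda^2H^*(1-\Theta\Theta^*)H$.
\end{itemize}
\end{proposition}
\begin{proof}
Regard $\xi$ as a linear functional on the binary forms of degree $2N-2$. Then $e$ is evaluation at a point, and $\t_e$ is the annihilator of the forms with a double zero there. The equation $Q_eH\xi=0$ says that $\xi$ annihilates every product of two forms of degree $N-1$ that vanish at this point. These products span the forms with a double zero, so $\ker Q_eH=\t_e$.

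For small $x\perp\t_e$ we have, uniformly in $e$,
$$\dist(e+x,\e)=\|x\|,\qquad\tau_1(H(e+x))=\|Q_eHx\|+O(\|x\|^2),$$
since $\Ran Q_e$ is the normal space of the rank one matrices at $He$. By compactness and homogeneity, the quotient in (\ref{lambda}) is bounded for unit vectors near $\e$. It is continuous away from $\e$, so $\lambda<\infty$. Letting $x\to0$ gives the inequality in $(i)$.

For unit vectors, $s(x,y)=(1-|\ip xy|^2)^{1/2}$ satisfies the triangle inequality. Let the unit vector $\xi_0$ minimize $s(H\xi_0,\Theta)$, and call the minimum $s_0$. Then $\tau_1(H\xi_0)\le s_0$, so $s(\xi_0,e)\le\lambda s_0$ for some unit $e\in\e$. For every unit $\xi$ we get $s(\xi,e)\le s(H\xi,\Theta)+s_0+\lambda s_0\le3\lambda s(H\xi,\Theta)$, which is $(ii)$.
\end{proof}

\section{Localization near product vectors}
In this section we show that if $\Phi(T)$ is not negligible, then a part of $T$ lies in some $B(\theta,r)$ with $r$ of the order $\log(1/\Phi(T))$.

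\subsection{An entropy estimate}
Let $\gamma=\gamma_1\times\dots\times\gamma_d$ be a product of probability measures on Euclidean spaces, and let $\mu$ be a probability density with respect to $\gamma$ such that $\int\mu\log\mu\,d\gamma<\infty$. Let $\mu_S$ be the marginal density of the coordinates in $S$, and put $\Ent(S)=\int\mu_S\log\mu_S\,d\gamma$. The dual total correlation of $\mu$ is
$$\Delta(\mu)=\sum_{i=1}^d\Big(\Ent([d])-\Ent([d]\setminus\{i\})\Big)-\Ent([d]).$$

\begin{lemma}\label{entropy}
We have $\Delta(\mu)\ge0$, and there is a product probability density $\pi(x)=\prod_i\pi_i(x_i)$ such that
$$\int\sqrt{\mu\pi}\,d\gamma\ge e^{-5\Delta(\mu)/2}.$$
\end{lemma}
\begin{proof}
Adding a trivial coordinate does not change $\Delta=\Delta(\mu)$, so we may assume that $d=2m$. Let $E_j$ be the average of $\Ent(S)$ over $|S|=j$, and put $a_j=E_j-E_{j-1}$. Since conditional mutual information is nonnegative, $a_1\le\dots\le a_d$. Hence $\Delta=\sum_j(a_d-a_j)\ge0$.

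Let $X$ have density $\mu$. For $|S|=m$ put $Y=X_S$ and $Z=X_{S^c}$. Their mutual information is $I(S)=\Ent([d])-\Ent(S)-\Ent(S^c)$, and its average over such $S$ is
$$\bar I=E_d-2E_m=\sum_{j\le m}(a_{m+j}-a_j)\le\Delta.$$
Given $X$, draw $Y'$ from the conditional law of $Y$ given $Z$, and independently draw $Z'$ from the conditional law of $Z$ given $Y$. Both $(Y',Z)$ and $(Y,Z')$ have density $\mu$. By conditional independence, the mutual information between $X$ and $(Y',Z')$ is at most $2I(S)$.

Define a random product density $\pi$, depending only on $(Y',Z')$, as follows. For $i\in S$, let $\pi_i$ be the conditional density of $X_i$ given $X_{S^c}$, evaluated at the value $Z'$. For $i\notin S$, let it be the conditional density of $X_i$ given $X_S$, evaluated at the value $Y'$. Then
$$\E\log\pi(X)=\sum_{i\in S}\big(\Ent(S^c\cup\{i\})-\Ent(S^c)\big)+\sum_{i\notin S}\big(\Ent(S\cup\{i\})-\Ent(S)\big),$$
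whose average over $S$ is $2ma_{m+1}\ge2E_m$. We now compare the joint law of $X$ and $(Y',Z')$ with the product of their laws. The Gibbs variational inequality gives
$$\log\E\int\sqrt{\mu\pi}\,d\gamma\ \ge\ \frac12\,\E\log\frac{\pi(X)}{\mu(X)}-2I(S).$$
The average of the right hand side over $S$ is at least $\frac12(2E_m-E_d)-2\bar I\ge-5\Delta/2$. Some choice of $S$, $Y'$ and $Z'$ therefore yields the desired $\pi$.
\end{proof}

\subsection{Tensors with large singular values}
\begin{theorem}\label{inverse}
Let $c=0.93$. For every $T\in V$ with $\|T\|\le1$ there is a product vector $\theta$ such that
$$\ip{c^{\n_\theta}T}{T}\ge\Phi(T)^{11}.$$
\end{theorem}
\begin{proof}
By homogeneity it suffices to treat $\|T\|=1$. Write $\Phi(T)=e^{-\ell}$. Let $\gamma_i$ be the standard complex Gaussian measure on $V_i$, so that $\int|\ip v{x_i}|^pd\gamma_i=m_p:=\Gamma(1+p/2)$ for every unit vector $v$. For $2\le p\le4$ put
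$$F(x)=|\ip T{x_1\otimes\dots\otimes x_d}|,\qquad\nu(p)=\Big(m_p^{-d}\int F^pd\gamma\Big)^{1/p},\qquad\mu_p=\frac{F^p}{\int F^pd\gamma}.$$
Then $\nu(2)=1$. The mean of $(x_i\otimes x_i)(x_i\otimes x_i)^*$ is $1+F_i$, so (\ref{sym}) gives $\nu(4)^4=\Phi(T)$.

If all variables except $x_i$ are fixed, $F$ is a multiple of $|\ip v{x_i}|$ for a unit vector $v$. The conditional density of $x_i$ under $\mu_p$ is thus $|\ip v{x_i}|^p/m_p$, whose entropy does not depend on $v$. With primes denoting derivatives in $p$, we get
$$\Ent([d])-\Ent([d]\setminus\{i\})=p(\log m_p)'-\log m_p,\qquad\Ent([d])=p\Big(\log\int F^pd\gamma\Big)'-\log\int F^pd\gamma.$$
It follows that
$$\Delta(\mu_p)=-p^2(\log\nu)'(p).$$
In particular $\nu$ is nonincreasing, and $\int_3^4\Delta(\mu_p)p^{-2}dp\le\ell/4$. Since $\int_3^4p^{-2}dp=1/12$, we can fix $p\in[3,4]$ with $\Delta(\mu_p)\le3\ell$. Let $\pi$ be given by Lemma \ref{entropy}. Jensen's inequality for the measure $\pi\,d\gamma$ and the exponent $4/p\ge1$ yields
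$$e^{-10\ell}\le\Big(\int\sqrt{\mu_p\pi}\,d\gamma\Big)^{4/p}\le\int\mu_p^{2/p}\pi^{1-2/p}d\gamma=\nu(p)^{-2}\ip{(A_1\otimes\dots\otimes A_d)T}{T},$$
where
$$A_i=m_p^{-2/p}\int\pi_i(x)^{1-2/p}\,xx^*\,d\gamma_i(x)\ge0.$$
By H\"older's inequality, $\ip{A_iv}v\le1$ for every unit vector $v$. For orthonormal $v,v'$, the same inequality gives
$$\ip{A_iv}v+\ip{A_iv'}{v'}\le\Big(\frac{\Gamma(2+p/2)}{\Gamma(1+p/2)}\Big)^{2/p}=(1+p/2)^{2/p}\le(5/2)^{2/3}<2c.$$
Hence all eigenvalues of $A_i$ except the largest are at most $c$. If $\theta_i$ is a leading unit eigenvector, then $A_i\le\theta_i\theta_i^*+c(1-\theta_i\theta_i^*)$, and so $\bigotimes_iA_i\le c^{\n_\theta}$. Since $\nu(p)^2\ge\nu(4)^2=e^{-\ell/2}$, the theorem follows.
\end{proof}

\begin{corollary}\label{greedy}
Let $\|T\|\le1$ and $0<\varepsilon<1$. There are positive integers $M\le2\varepsilon^{-11}$ and $r=O(\log(2/\varepsilon))$, product vectors $\theta^a$, and $b_a\in B(\theta^a,r)$ with $\|b_a\|\le1$, such that $h=T-\sum_{a=1}^Mb_a$ satisfies
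$$\Phi(h)\le\varepsilon,\qquad\|h\|\le1,\qquad\|h\|^2\le\mathrm{Re}\,\ip hT.$$
\end{corollary}
\begin{proof}
Let $r$ be the least integer with $c^r\le\varepsilon^{11}/2$. Start with $b=0$, and write $h=T-b$ throughout. If $\Phi(h)>\varepsilon$, then by Theorem \ref{inverse} the projection of $h$ onto some $B(\theta,r)$ has squared norm at least $\varepsilon^{11}-c^r\ge\varepsilon^{11}/2$. Add this projection to $b$. Then multiply $b$ by the number in $[0,1]$ that minimizes $\|h\|$. After this we have $\mathrm{Re}\,\ip hb\ge0$, which is the last inequality. Each round lowers $\|h\|^2$ by at least $\varepsilon^{11}/2$, so there are at most $2\varepsilon^{-11}$ rounds. If there are none, take $M=1$ and $b_1=0$.
\end{proof}

\section{Reduction to blocks}
The dimension of $B(\theta,r)$ is not bounded in terms of $r$, and its elements may have large rank. We deal with this by grouping the indices into blocks and truncating a singular value decomposition in each block. The usual estimate for such a truncation loses the square root of the number of blocks. We first show how to lose only $\sqrt2$.

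\subsection{Crossing flattenings}
\begin{lemma}\label{four}
Let $X$ be a tensor of order four with $\|X\|\le1$. Then
$$\tau_k(X_{\{1,2\}})^2+\tau_k(X_{\{1,3\}})^2\ge\|X\|^2-2k^{3/2}s_1(X_{\{1\}}).$$
\end{lemma}
\begin{proof}
Let $L$ and $L'$ be the two truncated singular value decompositions, regarded as tensors. Since $\ip XL=\|L\|^2$ and $\ip X{L'}=\|L'\|^2$, the inequality $\|X-L-L'\|^2\ge0$ gives
$$\|L\|^2+\|L'\|^2\le\|X\|^2+2|\ip L{L'}|.$$
Write $L=\sum_{j\le k}u_j\otimes v_j$, where the $v_j\in V_3\otimes V_4$ are orthonormal and $u_j$ is the contraction of $X$ with $v_j$. As a matrix, $u_j$ has operator norm at most $s_1(X_{\{1\}})$. For unit vectors $u'\in V_1\otimes V_3$ and $v'\in V_2\otimes V_4$, the number $\ip{u_j\otimes v_j}{u'\otimes v'}$ is the trace of the product of $u_j$ and three matrices of Frobenius norm one. Its modulus is therefore at most $s_1(X_{\{1\}})$. The singular values of $L'$ sum to at most $\sqrt k$, so $|\ip L{L'}|\le k^{3/2}s_1(X_{\{1\}})$. The left hand side in the lemma equals $2\|X\|^2-\|L\|^2-\|L'\|^2$, and the result follows.
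\end{proof}

\begin{proposition}\label{tucker}
Let $T$ be a tensor of order $2t$ with $\|T\|\le1$, whose indices are arranged in $t$ pairs. Let $\sigma$ run through the $2^t$ sets containing one index from each pair, and suppose that $T=L_\sigma+R_\sigma$, where the flattening of $L_\sigma$ along $\sigma$ has rank at most $k$. Let $\Pi_j\le Z_j$ be projections on the $j$-th factor such that $\Ran\Pi_j$ contains the range of a best rank $q$ approximation of $Z_jT_{\{j\}}$. Then the projection $D=\bigotimes_jZ_j-\bigotimes_j\Pi_j$ satisfies
$$\|DT\|^2\le2\,\E_\sigma\|DR_\sigma\|^2+4tk^{3/2}q^{-1/2}.$$
\end{proposition}
\begin{proof}
$D$ is the sum of the mutually orthogonal projections
$$D_j=\Pi_1\otimes\dots\otimes\Pi_{j-1}\otimes(Z_j-\Pi_j)\otimes Z_{j+1}\otimes\dots\otimes Z_{2t}.$$
Being a tensor product, $D_j$ does not increase the rank of any flattening. Moreover $s_1((D_jT)_{\{j\}})\le s_{q+1}(Z_jT_{\{j\}})\le q^{-1/2}$.

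Let $j'$ be the partner of $j$. For $\sigma\ni j$, let $\sigma'$ be $\sigma$ with $j$ replaced by $j'$. Apply Lemma \ref{four} to $D_jT$, with the four groups of indices $\{j\}$, $\sigma\setminus\{j\}$, $\sigma^c\setminus\{j'\}$ and $\{j'\}$. This gives
$$\|D_jR_\sigma\|^2+\|D_jR_{\sigma'}\|^2\ge\|D_jT\|^2-2k^{3/2}q^{-1/2}.$$
Now average over $\sigma\ni j$ and sum over $j$.
\end{proof}

\subsection{Random blocks}\label{randomblocks}
Let $b=\sum_{a=1}^Mb_a$, where $b_a\in B(\theta^a,r)$ and $\|b_a\|\le1$. Assign each index in $[d]$ independently and uniformly to one of $t$ blocks. Let $V_{(j)}$ and $\theta^a_{(j)}$ be the tensor products of the $V_i$ and of the $\theta^a_i$ over block $j$. An empty block has $V_{(j)}=\C$. Since $r$ indices meet at most $r$ blocks, we can write
\begin{equation}\label{expand}
b_a=\sum_{J\subset[t],\ |J|\le r}b_{a,J}\otimes\bigotimes_{j\notin J}\theta^a_{(j)},\qquad b_{a,J}\in\bigotimes_{j\in J}(\theta^a_{(j)})^\perp,\quad\|b_{a,J}\|\le1.
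\end{equation}
The sum has at most $(t+1)^r$ terms. Let $P_j^a$ be the projection onto $B(\theta^a_{(j)},1)\subset V_{(j)}$. Given $0<\varepsilon<1$, let $Z_j$ be the spectral projection of $\sum_aP^a_j$ for $[\varepsilon,\infty)$, and put $Z=\bigotimes_jZ_j$.

\begin{lemma}\label{blocks}
With this notation,
\begin{itemize}
\item[$(i)$] $\|(1-Z_j)\theta^a_{(j)}\|\le\sqrt\varepsilon$;
\item[$(ii)$] every $\xi\in\Ran Z_j$ is a sum $\sum_a\xi^a$ with $\xi^a\in B(\theta^a_{(j)},1)$ and $\|\xi^a\|\le\|\xi\|/\sqrt\varepsilon$;
\item[$(iii)$] $\E\|(1-Z)b\|\le M(r/\sqrt t+\sqrt{t\varepsilon})$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $X=\sum_aP_j^a$. From $P^a_j\le X$ we see that $(1-Z_j)P^a_j$ has operator norm at most $\sqrt\varepsilon$, which gives $(i)$. For $(ii)$ take $\xi^a=P^a_jX^{-1}\xi$, and note that $\sum_a\|\xi^a\|^2=\ip{X^{-1}\xi}\xi$.

Let $b_a'$ be the sum of those components $(b_a)_A$ for which no two elements of $A$ lie in the same block. Then $\E\|b_a-b_a'\|^2\le r^2/t$. Moreover $P^a_jb_a'=b_a'$ for all $j$, and $1-Z\le\sum_j(1-Z_j)$, so $\|(1-Z)b_a'\|^2\le t\varepsilon$. This proves $(iii)$.
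\end{proof}

\section{Approximation by product vectors}
We can now prove the main result.

\begin{theorem}\label{tensor}
There is an absolute constant $C$ with the following property. Let $T$ belong to a tensor product of finitely many finite-dimensional complex Hilbert spaces, let $k\ge1$ and let $0<\delta<1$. Then there are $K\le\exp(C\log^2(2k/\delta))$ product vectors $\theta^l$ and coefficients $c_l$ such that
\begin{itemize}
\item[$(i)$] $\big\|T-\sum_{l=1}^Kc_l\theta^l\big\|\le\sqrt2\,\rho_k(T)+\delta\|T\|$,
\item[$(ii)$] $\sum_{l=1}^K|c_l|\le K\|T\|$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume that $\|T\|=1$ and put $\eta=\delta/5$. We call a quantity \emph{moderate} if it is bounded by a fixed power of $2k/\delta$.

\emph{Step 1: averaging the truncations.} Let $L_S\in V$ be the rank $k$ truncated singular value decomposition of $T_S$, and put $R_S=T-L_S$ and $L=\E_SL_S$. Apply Corollary \ref{greedy} to $L$, with $\eta^8/k^2$ in place of $\varepsilon$. We get $L=b+h$ with $b=\sum_{a=1}^Mb_a$, where $M$ is moderate and $r=O(\log(2k/\delta))$. The singular values of $L_S$ sum to at most $\sqrt k$, so
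$$\|h\|^2\le\E_S|\ip h{L_S}|\le\sqrt k\,\E_Ss_1(h_S)\le\sqrt k\,\Phi(h)^{1/4}\le\eta^2.$$
We choose, in this order, moderate $t$, $1/\varepsilon$ and $q$ such that
\begin{equation}\label{param}
\frac1{\sqrt t}+\frac{Mr}{\sqrt{2t}}\le\eta,\qquad M\sqrt{2t\varepsilon}+M\big((1+\sqrt\varepsilon)^{2t}-1\big)\le\eta,\qquad\frac{4tk^{3/2}}{\sqrt q}\le\eta^2.
\end{equation}

\emph{Step 2: paired blocks.} Use the construction of Section \ref{randomblocks} with $2t$ blocks, labelled by $[t]\times\{\pm1\}$. Thus the index $i$ receives a random label $(j_i,\epsilon_i)$. For $\sigma\in\{\pm1\}^t$ put $S(\sigma)=\{i:\epsilon_i\sigma_{j_i}=1\}$. This set is the union of one block from each pair, and for fixed $\sigma$ it is a uniformly random subset of $[d]$. Hence, with $\E$ denoting expectation over the labels,
\begin{equation}\label{meanR}
\E\,\E_\sigma\|R_{S(\sigma)}\|^2=\rho_k(T)^2.
\end{equation}
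We claim that $\tilde L=\E_\sigma L_{S(\sigma)}$ satisfies
\begin{equation}\label{meanL}
\E\|\tilde L-L\|^2\le1/t.
\end{equation}
Expand $L_S-L=\sum_{A\ne\emptyset}\chi_A(S)\hat L_A$ in Walsh functions, so that $\sum\|\hat L_A\|^2\le1$. For fixed $\sigma,\sigma'$, the pairs of signs $(\epsilon_i\sigma_{j_i},\epsilon_i\sigma'_{j_i})$ are independent for different $i$. They have mean zero and correlation $\kappa=t^{-1}\sum_j\sigma_j\sigma_j'$. Therefore
$$\E\ip{L_{S(\sigma)}-L}{L_{S(\sigma')}-L}=\sum_{A\ne\emptyset}\kappa^{|A|}\|\hat L_A\|^2.$$
For independent uniform $\sigma,\sigma'$, the odd moments of $\kappa$ vanish and the positive even moments are at most $1/t$. This proves (\ref{meanL}).

\emph{Step 3: the error.} Number the blocks $j=1,\dots,2t$. Let $\Pi_j\le Z_j$ be the projection onto the span of the vectors $Z_j\theta^a_{(j)}$ and the range of a best rank $q$ approximation of $Z_jT_{\{j\}}$, where $T$ is now regarded as a tensor of order $2t$. Its rank is at most $q+M$. Put $\Pi=\bigotimes_j\Pi_j$ and $D=Z-\Pi$. Then
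\begin{equation}\label{split}
T-\Pi b=\big[(1-D)(T-\tilde L)+DT\big]+(1-D)(\tilde L-b)+(1-Z)b.
\end{equation}
The two terms in the bracket are orthogonal, and $T-\tilde L=\E_\sigma R_{S(\sigma)}$. By convexity and Proposition \ref{tucker}, the squared norm of the bracket is at most
$$\E_\sigma\|(1-D)R_{S(\sigma)}\|^2+2\,\E_\sigma\|DR_{S(\sigma)}\|^2+\eta^2\le2\,\E_\sigma\|R_{S(\sigma)}\|^2+\eta^2.$$

Let $\Pi^a_j$ be the operator that fixes $\theta^a_{(j)}$ and agrees with $\Pi_j$ on its orthogonal complement. Since $\Pi_j\theta^a_{(j)}=Z_j\theta^a_{(j)}$, Lemma \ref{blocks}$(i)$ shows that $\Pi_j^a-\Pi_j$ has operator norm at most $\sqrt\varepsilon$. Hence
$$g=\sum_{a=1}^M\Big(\bigotimes_j\Pi^a_j\Big)b_a$$
is within $M((1+\sqrt\varepsilon)^{2t}-1)$ of $\Pi b$. Combining (\ref{param})--(\ref{split}) with $\|L-b\|\le\eta$ and Lemma \ref{blocks}$(iii)$, we obtain
$$\E\|T-g\|\le\sqrt2\,\rho_k(T)+4\eta.$$
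Fix labels for which $\|T-g\|$ does not exceed this bound.

\emph{Step 4: the number of terms.} The norm $\|\cdot\|_*$ always refers to the original factors $V_i$. By Lemmas \ref{blocks}$(ii)$ and \ref{nuclear}$(i)$, a unit vector $\xi\in\Ran\Pi_j$ has $\|\xi\|_*\le2M/\sqrt\varepsilon$. Insert (\ref{expand}) in the definition of $g$. The factors $\theta^a_{(j)}$ are unchanged, and $b_{a,J}$ is projected onto $\bigotimes_{j\in J}\Ran\Pi_j$. Expanding in orthonormal bases of these spaces gives
$$\|g\|_*\le\Lambda:=M\Big((2t+1)(q+M)\frac{2M}{\sqrt\varepsilon}\Big)^r=\exp\big(O(\log^2(2k/\delta))\big).$$
Lemma \ref{nuclear}$(ii)$ with $K=\lceil\Lambda^2/\eta^2\rceil\ge\Lambda$ completes the proof.
\end{proof}

Some comments are in order. A combination of $k$ product vectors has flattenings of rank at most $k$, so $\rho_k(T)$ is at most the infimum of the errors of such combinations. Theorem \ref{tensor} thus also says that this infimum can be matched, up to the factor $\sqrt2$ and the term $\delta\|T\|$, without the diverging coefficients described in \cite{dSL}. Next, the tail need not be small. If $\|T\|=1$ and $\rho_k(T)^2\le\frac12-\delta$, then the theorem, applied with $\delta/2$, gives an error of at most $1-\delta/2$. By $(ii)$, some product vector then has $|\ip T\theta|\ge\exp(-O(\log^2(2k/\delta)))$. The first example in Section \ref{examples} shows that the threshold $\frac12$ cannot be raised.

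\section{Approximation by exponentials}
We now use the notation of Section \ref{s2}. Suppose that the $d$ variables are divided into $t$ blocks. Then $Hf$ is a tensor of order $2t$, whose $j$-th pair of indices consists of the row variables and the column variables of block $j$. By the symmetry of $Hf$, each flattening $\sigma$ in Proposition \ref{tucker} is the Hankel matrix itself. Applying that proposition with $Z_j=1$ and $\|f\|=1$, we get projections $\Gamma_j=\Gamma_j^+\otimes\Gamma_j^-$ such that
\begin{equation}\label{gamma}
\Big\|\Big(1-\bigotimes_j\Gamma_j\Big)Hf\Big\|^2\le2\tau_k(Hf)^2+4tk^{3/2}q^{-1/2}.
\end{equation}
Here $\Gamma_j^+$ and $\Gamma_j^-$ have rank at most $q$, and act on the row and column variables of block $j$. A first consequence holds with constants that do not even depend on the weight.

\begin{corollary}
Let $f\in(\ell^2_\omega)^{\otimes d}$, $k\ge1$ and $0<\delta<1$. Then $f$ is within $2\tau_k(Hf)+\delta\|f\|$ of a sum of at most $\exp(C\log^2(2k/\delta))$ functions of the form $\prod_ig_i(t_i)$, where $C$ is absolute.
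\end{corollary}
\begin{proof}
Let $\|f\|=1$, and use (\ref{gamma}) with the two blocks $S$ and $S^c$. The flattening of $H^*(\Gamma_1\otimes\Gamma_2)Hf$ along $S$ has rank at most $q^2$. Hence $\rho_{q^2}(f)\le\sqrt2\,\tau_k(Hf)+\delta/4$ for a moderate $q$. Now apply Theorem \ref{tensor} with $q^2$ and $\delta/2$.
\end{proof}

Expanding each $g_i$ in exponentials would cost a factor $(2N-1)^d$. To avoid this we need the next lemma, which is proved in Appendix \ref{appendix}.

\begin{lemma}\label{oneblock}
Let $e^1,\dots,e^M\in(\ell^2_\omega)^{\otimes n}$ be product vectors with factors in $\e$, and let $0<\eta<1$. Let $\Gamma=\Gamma^+\otimes\Gamma^-$, where $\Gamma^\pm$ are projections of rank at most $q$ on the row and column variables. Then there is a linear space $G\subset\e_K$ containing all $e^a$, with $K\le(2Mq/\eta)^C$ and $C$ depending only on $w$, such that
$$\dist(\xi,G)\le\lambda\|(1-\Gamma)H\xi\|+\eta$$
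whenever $\xi=\sum_a\xi^a$ with $\xi^a\in B(e^a,1)$ and $\|\xi^a\|\le1$.
\end{lemma}

\begin{theorem}\label{hankel}
Let $w$ be a positive weight on $\{0,\dots,N-1\}$, $N\ge2$, and let $\lambda$ be given by (\ref{lambda}). There is a constant $C$, depending only on $w$, with the following property. For all $d,k\ge1$, $0<\delta<1$ and $f\in(\ell^2_\omega)^{\otimes d}$ there is a function
$$g(t)=\sum_{l=1}^Kc_le^{\zeta_l\cdot t},\qquad c_l\in\C,\quad\zeta_l\in\C^d,\quad K\le\exp\big(C\log^2(2k/\delta)\big),$$
such that $\|f-g\|\le7\lambda\,\tau_k(Hf)+\delta\|f\|$.
\end{theorem}
\begin{proof}
Let $\|f\|=1$ and $\tau=\tau_k(Hf)\le1$. Constants, including the exponents of moderate quantities, may now depend on $w$. Let $\eta$ be a small constant multiple of $\delta^2$.

\emph{Step 1: localization near exponentials.} Let $L=\sum_{m\le k}s_mu_m\otimes v_m$ be the truncated singular value decomposition of $Hf$. Then $\|f-H^*L\|\le\tau$. (The function $H^*L$ is the first iterate of the algorithm in \cite{ACI}.) Apply Corollary \ref{greedy}, with a parameter $\varepsilon_0$, to each of the unit vectors $u_m,v_m\in(\C^N)^{\otimes d}$. Since $\Ran H\subset\Ran\mathsf{Sym}$, (\ref{sym}) gives
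$$\|H^*(x\otimes y)\|\le\Phi(x)^{1/4}\Phi(y)^{1/4}.$$
If $h$ and $h'$ are the remainders of $u_m$ and $v_m$, then $u_m\otimes v_m-(u_m-h)\otimes(v_m-h')=h\otimes v_m+(u_m-h)\otimes h'$. Discarding the remainders therefore changes $H^*L$ by at most $3\sqrt k\,\varepsilon_0^{1/4}$, which we make equal to $\eta$. What is left is a sum of a moderate number $M$ of terms $H^*(x\otimes y)$, where $x\in B(\theta,r_0)$ and $y\in B(\theta',r_0)$ have norm at most one and $r_0=O(\log(2k/\delta))$.

Consider one such term. With $\Theta_i=\theta_i\otimes\theta_i'$ we have $x\otimes y\in B(\Theta,2r_0)$. Choose $e_i\in\e$ for $\Theta_i$ by Proposition \ref{onevar}$(ii)$, and put $c_1=1-1/(18\lambda^2)$. Then
$$H^*\big(1-\tfrac12(1-\Theta_i\Theta_i^*)\big)H\le e_ie_i^*+c_1(1-e_ie_i^*),\qquad\text{whence}\qquad H^*2^{-\n_\Theta}H\le c_1^{\n_e}.$$
For a unit vector $\varphi\perp B(e,r)$ this gives
$$|\ip{H\varphi}{x\otimes y}|\le\|2^{-\n_\Theta/2}H\varphi\|\,\|2^{\n_\Theta/2}(x\otimes y)\|\le c_1^{r/2}2^{r_0}.$$
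Choose $r=O(\log(2k/\delta))$ so that the right hand side is at most $\eta/M$, and project each term onto its space $B(e,r)$. We obtain
\begin{equation}\label{fb}
\|f-b\|\le\tau+2\eta,\qquad b=\sum_{a=1}^Mb_a,\quad b_a\in B(e^a,r),\quad\|b_a\|\le1,
\end{equation}
where each $e^a$ is a product vector with factors in $\e$.

\emph{Step 2: two conditions on the blocks.} By Lemma \ref{blocks}$(iii)$ there are moderate $t$ and $1/\varepsilon$, and a division into $t$ blocks, such that $\|(1-Z)b\|\le\eta$. Use (\ref{gamma}) with a moderate $q$, and put $Y_j=H^*\Gamma_jH$ and $Y=\bigotimes_jY_j$. Then $0\le Y_j\le1$, and
\begin{equation}\label{ZY}
\ip{(1-Z)f}f\le(\tau+3\eta)^2,\qquad\ip{(1-Y)f}f\le2\tau^2+\eta.
\end{equation}

\emph{Step 3: one block.} Put $\eta_1=\eta/(2t)$. Apply Lemma \ref{oneblock} to the vectors $e^a_{(j)}$ and to $\Gamma_j$, with accuracy $\eta_1\sqrt\varepsilon$. We get a space $G_j\subset\e_{K_1}$ with $K_1$ moderate. Let $U_j\subset G_j$ be spanned by the $e^a_{(j)}$ and the projection of $H^*\Ran\Gamma_j$ onto $G_j$, and let $\Pi_j$ be the projection onto $U_j$. Note that $\dim U_j\le M+q^2$.

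For a unit vector $\xi\in V_{(j)}$, put $\alpha=\|(1-Z_j)\xi\|$ and $\beta=\|(1-\Gamma_j)H\xi\|$. By Lemma \ref{blocks}$(ii)$, Lemma \ref{oneblock} applies to $\sqrt\varepsilon Z_j\xi$, and it gives $\dist(\xi,G_j)\le\alpha+\lambda(\alpha+\beta)+\eta_1$. Since $\|\xi-H^*\Gamma_jH\xi\|\le\beta$, we get
$$\dist(\xi,U_j)\le\dist(\xi,G_j)+\beta\le2\lambda(\alpha+\beta)+\eta_1.$$
The left hand side is at most one, so its square is at most $8\lambda^2(\alpha^2+\beta^2)+2\eta_1$. As $\beta^2=\ip{(1-Y_j)\xi}\xi$, this yields the operator inequality
\begin{equation}\label{opineq}
\frac{Z_j+Y_j}2\le1-\frac{1-\Pi_j}{16\lambda^2}+\eta_1.
\end{equation}

\emph{Step 4: all blocks.} Take the tensor product of (\ref{opineq}) over $j$, and put $\Pi=\bigotimes_j\Pi_j$. The right hand side is at most $1-(1-\Pi)/(16\lambda^2)+\eta$, because $(1+\eta_1)^t-1\le\eta$. The left hand side is the average, over $J\subset[t]$, of the products $AB$ with $A=\prod_{j\in J}Z_j$ and $B=\prod_{j\notin J}Y_j$. These are commuting positive contractions, so $AB\ge A+B-1\ge Z+Y-1$. Thus
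$$1-\Pi\le16\lambda^2\big((1-Z)+(1-Y)+\eta\big).$$
Together with (\ref{fb}) and (\ref{ZY}), this gives
$$\|f-\Pi b\|^2=\|(1-\Pi)f\|^2+\|\Pi(f-b)\|^2\le49\lambda^2\tau^2+O(\eta).$$
We fix $\eta$ so that the last term is at most $\delta^2/4$. The projection $\Pi_j$ fixes $e^a_{(j)}$. Inserting (\ref{expand}) and expanding in bases of the $U_j$, we find that $\Pi b\in\e_K$ with
$$K=M\big((t+1)(M+q^2)K_1\big)^r=\exp\big(O(\log^2(2k/\delta))\big).$$
Finally, choose a combination $g$ of $K$ exponentials within $\delta/2$ of $\Pi b$.
\end{proof}

Every combination $g$ of $K$ exponentials satisfies $\|f-g\|\ge\tau_K(Hf)$, so the estimate is again two-sided. No separation of the frequencies or gap in the singular values has been assumed.

\section{Examples}\label{examples}
\subsection{The factor $\sqrt2$}
Let $V_i=\C\theta_i\oplus\C^n$, and let $\Omega\in\C^n\otimes\C^n$ be the identity matrix divided by $\sqrt n$. For $i<j$, let $\Omega_{ij}$ have $\Omega$ in the positions $i,j$ and the factors $\theta_l$ elsewhere. Put
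$$T=\binom d2^{-1/2}\sum_{i<j}\Omega_{ij},\qquad\|T\|=1.$$
In $T_S$, the terms with $i,j\in S$ add up to a matrix of rank at most one, and so do those with $i,j\notin S$. Hence, for all $S$,
$$\tau_2(T_S)^2\le|S|(d-|S|)\binom d2^{-1}\le\frac d{2(d-1)}.$$
If $g$ is a combination of $K$ product vectors, its component $g_{\{i,j\}}$ in the decomposition of Section \ref{s1} is an $n\times n$ matrix of rank at most $K$. Therefore $|\ip gT|\le\sqrt{K/n}\,\|g\|$, and $\|T-g\|^2\ge1-K/n$. Taking $d$ large, $\delta$ small and then $n$ large, we see that $\sqrt2$ cannot be lowered in Theorem \ref{tensor}, whatever bound $K(k,\delta)$ is allowed. This remains so if $\rho_k(T)$ is replaced by $\max_S\tau_k(T_S)$.

\subsection{The size of the coefficients}
Let $T\in(\C^d)^{\otimes d}$ be the antisymmetric tensor of norm one. Its flattenings have rank $\binom d{|S|}\le k:=2^d$, so $\rho_k(T)=0$. By Hadamard's inequality, $|\ip T\theta|\le1/\sqrt{d!}$ for every product vector. If $\|T-\sum c_l\theta^l\|\le1/2$, then
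$$\sum|c_l|\ge\tfrac12\sqrt{d!}=k^{(1/2-o(1))\log_2\log k}.$$
Thus $(i)$ and $(ii)$ of Theorem \ref{tensor} cannot both hold with $K$ polynomial in $k$.

\subsection{The role of the angle}
Let $e\in\e$ and $x\perp\t_e$ be unit vectors, and put $f=d^{-1/2}\sum_ix\otimes e_{-i}$, where all other factors equal $e$. The matrix $(1-Q_e)Hx$ has the form $v\otimes u+u\otimes v$. The corresponding part of $Hf$ has rank at most two, so $\tau_2(Hf)\le\|Q_eHx\|$.

By Proposition \ref{onevar}$(i)$, $x=H^*X$ for some $X\in\Ran Q_e$. Hence $f=H^*F$, where $F=d^{-1/2}\sum_iX\otimes(He)_{-i}$ is an orthogonal direct sum of matrices, with $s_1(F)\le\|X\|/\sqrt d$. For $g\in\e_K$ we get
$$|\ip gf|=|\ip{Hg}F|\le\|X\|\sqrt{K/d}\,\|g\|,$$
so $\dist(f,\e_K)\to1$ as $d\to\infty$. No constant smaller than $\sup_{e,x}\|Q_eHx\|^{-1}$ can therefore replace $7\lambda$ in Theorem \ref{hankel}. This supremum is the reciprocal sine of the smallest angle between the Hankel matrices and the rank one matrices, which is the angle that governs the local analysis of \cite{AC,ACI} for $k=1$.

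\section{Conclusions}
We have shown that the singular values of a random flattening control the approximation of a complex tensor by product vectors, uniformly in its order and size. The error factor $\sqrt2$ is sharp. The price is an additive term $\delta\|T\|$ and a number of terms that is quasi-polynomial in $k/\delta$. For a fixed positive weight on a finite interval, the singular values of one Hankel matrix control approximation by exponentials in the same manner, uniformly in the number of variables.

We have not shown that the additive term can be removed, or that the approximations can be found efficiently. For the coefficients in Theorem \ref{tensor} with fixed $\delta$, a gap remains between the lower bound $k^{c\log\log k}$ and the upper bound $k^{C\log k}$.

\section{Appendix; proof of Lemma \ref{oneblock}}\label{appendix}
The idea is that deviations from $e^a$ in directions normal to $\e$ are either confined to few variables, or else produce a matrix that is almost orthogonal to $\Ran\Gamma$. Implied constants depend only on $w$, and we assume that $n\ge1$.

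By Proposition \ref{onevar}$(i)$, the operator
$$A_e=(\lambda^2H^*Q_eH-P_e)^{1/2}$$
is well defined and maps into $\t_e^\perp$. The projections $P_e$ and $Q_e$ depend smoothly on the line through $e$. For unit vectors $e,e'\in\e$ with $s=(1-|\ip e{e'}|^2)^{1/2}$ we therefore have, in operator norm,
\begin{equation}\label{cont}
P_e-P_{e'}=O(s),\qquad Q_e-Q_{e'}=O(s),\qquad A_e-A_{e'}=O(\sqrt s).
\end{equation}
Moreover, with $He=u\otimes u$ and $He'=u'\otimes u'$,
\begin{equation}\label{second}
\|Q_eHe'\|=1-|\ip u{u'}|^2\le s^2,\qquad\|P_ee'\|\le\lambda s^2.
\end{equation}
We write $u_i^a,P_i^a,Q_i^a,A_i^a$ for the objects belonging to the factor $e_i^a$.

\emph{The space $G$.} Let $p$ be a positive integer, and form a set $I\subset[n]$ as follows. For each pair $a,b$, include the $p$ indices $i$ for which $|\ip{e_i^a}{e_i^b}|$ is smallest. For a vector $\varphi\in(\C^N)^{\otimes n}$, let $\varphi_i^a\otimes u^a_{-i}$ be its component in $(u_i^a)^\perp\otimes u^a_{-i}$. For each $a$, and each $\varphi$ in an orthonormal basis of $\Ran\Gamma^+$, include the $p$ indices for which $\|\varphi^a_i\|$ is largest. (If $n\le p$, take $I=[n]$.) Then $|I|\le(M^2+Mq)p$.

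Let $G$ be spanned by the vectors $x\otimes e^a_{-i}$ for which $i\in I$ or $x\in\t_{e_i^a}$. A sum $\sum_ix_i\otimes e^a_{-i}$ with all $x_i\in\t_{e_i^a}$ is the derivative of a curve in $\e_1$, so it belongs to $\e_2$. Each single vector $x\otimes e^a_{-i}$ belongs to $\e_{2N-1}$. Hence $G\subset\e_K$ with $K=M(2+2N|I|)$.

Decompose $\xi^a=g^a+v^a$ orthogonally, where $g^a\in G\cap B(e^a,1)$ and
$$v^a=\sum_{i\notin I}x_i^a\otimes e^a_{-i},\qquad x^a_i\perp\t_{e_i^a},\qquad\sum_i\|x_i^a\|^2\le1.$$
Define also
$$y^a=\sum_{i\notin I}(Q_i^aHx_i^a)\otimes(He^a)_{-i},\qquad z^a=\sum_{i\notin I}(A_i^ax_i^a)\otimes e^a_{-i},$$
and let $v,y,z$ denote the sums over $a$. Since $\dist(\xi,G)\le\|v\|$, it suffices to estimate $\|v\|$.

\emph{Inner products.} Fix $a$ and $b$, and put $c_i=\ip{e_i^a}{e_i^b}$, $s_i^2=1-|c_i|^2$ and $\varsigma^2=\sum_is_i^2$. For $i\notin I$ we have $s_i\le\varsigma/\sqrt p$. A product of all but at most two of the $c_i$ is $O(e^{-\varsigma^2/2})$. Consider
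$$X=\sum_{i\notin I}x_i\otimes e^a_{-i},\qquad X'=\beta e^b+\sum_jx_j'\otimes e^b_{-j},$$
where $x_j'\perp e^b_j$, $\|X'\|=O(1)$, and $|\ip{x_i}{e_i^b}|\le s_i^2\alpha_i$ with $\sum\alpha_i^2=O(1)$. Then $\sum_{i\notin I}|\ip{x_i}{e_i^b}|=O(\varsigma^2/\sqrt p)$ and $\sum_j|\ip{e_j^a}{x_j'}|=O(\varsigma)$. In the expansion of $\ip X{X'}$, the terms containing $\beta$ and the terms with $i\ne j$ therefore contribute $O(\varsigma^2(1+\varsigma)e^{-\varsigma^2/2}p^{-1/2})$. Thus
\begin{equation}\label{diag}
\ip X{X'}=\sum_{i\notin I}\ip{x_i}{x_i'}\prod_{l\ne i}c_l+O(p^{-1/2}).
\end{equation}
The same formula holds with $He^a$ and $He^b$ in place of $e^a$ and $e^b$. By (\ref{second}) it applies to $X=v^a$, $z^a$ and $y^a$. Note also that for $i\notin I$,
\begin{equation}\label{small}
\sqrt{s_i}\prod_{l\ne i}|c_l|=O(p^{-1/4}).
\end{equation}

First take $X=y^a$ and $X'=H\xi^b-y^b$. For $i\notin I$, the vector $x_i'$ is annihilated by $Q_i^b$, so (\ref{cont}) gives $\ip{x_i}{x_i'}=O(s_i\|x_i^a\|\|x_i'\|)$. Next apply (\ref{diag}) to the three inner products in
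$$\lambda^2\ip{y^a}{y^b}-\ip{v^a}{v^b}-\ip{z^a}{z^b}.$$
The $i$-th term is then determined by the operator $\lambda^2H^*Q_i^bQ_i^aH-P_i^bP_i^a-A_i^bA_i^a$. This operator vanishes when $b=a$, so it is $O(\sqrt{s_i})$ by (\ref{cont}). Using (\ref{small}) and the Cauchy--Schwarz inequality in both cases, and summing over $a$ and $b$, we obtain
\begin{equation}\label{two}
\ip y{H\xi}=\|y\|^2+O(M^2p^{-1/4}),\qquad\|v\|^2+\|z\|^2=\lambda^2\|y\|^2+O(M^2p^{-1/4}).
\end{equation}

\emph{The final estimate.} Let $\varphi$ be one of the basis vectors of $\Ran\Gamma^+$, and let $\psi$ be a unit vector. For $i\notin I$ we have $\|\varphi_i^a\|\le p^{-1/2}$, so
$$|\ip{y^a}{\varphi\otimes\psi}|\le\sum_{i\notin I}\|x_i^a\|\,\|\varphi^a_i\|\,\|\psi^a_i\|\le p^{-1/2}.$$
Hence $\|\Gamma y\|\le Mqp^{-1/2}$. Since $\|\xi\|\le M$, the first identity in (\ref{two}) gives
$$\|y\|^2\le\|y\|\,\|(1-\Gamma)H\xi\|+O(M^2qp^{-1/4}).$$
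Together with the second identity, this yields
$$\|v\|\le\lambda\|(1-\Gamma)H\xi\|+O(Mq^{1/2}p^{-1/8}).$$
Taking $p$ to be a large constant multiple of $(Mq/\eta)^8$ proves the lemma. \hfill$\Box$

\end{document}
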